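\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\G{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Nyquist rates for phase retrieval in shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many intensity measurements per degree of freedom are needed for the stable recovery of complex-valued signals in a shift-invariant space on $\R^d$. In finite dimensions the answer is asymptotically four. Here it is three. Call a signal connected if its modulus exceeds a fixed level somewhere in every cube of a fixed size; only at such signals can Lipschitz stability hold uniformly in space. Every localized measurement system which is stable at all connected signals has rate at least three, and we construct such systems with rate arbitrarily close to three. They are necessarily aperiodic, since periodic systems need rate four. If the size, the level and a bound on the signal are prescribed, the critical rate is two. Finally, we show that \emph{every} complex signal in a Gaussian shift-invariant space is determined by suitably placed spectrogram samples at any rate above two, with local H\"older stability, and that two is optimal.
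\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval a signal $f$ is observed through intensities $|\langle f,\psi_\nu\rangle|^2$ and has to be recovered up to a constant unimodular factor. When the phases are available, Landau's theorem \cite{Lan67} and its descendants say that stable recovery costs one measurement per degree of freedom. We ask for the corresponding constant when the phases are lost, for signals in a shift-invariant space
$$
V_\beta^\infty(\phi)=\Big\{\sum_{k\in\Z^d}c_k\,\phi(\cdot-\beta k): c\in\ell^\infty(\Z^d)\Big\}.
$$

Real-valued signals in such spaces were studied by Chen, Cheng, Sun and Wang \cite{CCSW}. For the Gaussian generator $\varphi$, Gr\"ochenig \cite{Gro} showed that unsigned samples at any rate above two determine a real signal. For complex signals the known results point to the number four. In $\C^n$, generic families of $4n-4$ vectors suffice \cite{CEHV}, and Heinosaari, Mazzarella and Wolf \cite{HMW} proved that $4n-O(\log n)$ are necessary. In spaces of Paley--Wiener type, both the modulation scheme of Pohl, Yang and Boche \cite{PYB} and Wellershoff's theorem on two frequency bins \cite{Wel} work at four times the Nyquist rate. For the Gabor transform on $L^2(\R)$ there are uniqueness sets of any density above four \cite{GLR}, and uniformly discrete ones were found in \cite{DGLT}. Rate three appears in the work of Li and Sun \cite{LS}, where a fixed causal, nonseparable signal is determined with probability one by random samples, for a class of compactly supported generators.

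In infinite dimensions phase retrieval cannot be uniformly stable \cite{AG,CCD}, so our question requires a choice of stability estimate. We take it from Grohs and Liehr \cite{GL}, whose paper is the starting point of this one. Following their uniqueness theorem \cite{GL0}, they proved a Lipschitz estimate for Gabor phase retrieval in $V_\beta^\infty(\varphi)$ under a connectedness condition \textbf{(P)}, with a constant which grows linearly in the length of the interval. They then asked how many samples are needed on $[-s,s]$ if \textbf{(P)} holds on the whole line, and obtained the bound $O(s\log^{3/2}s)$. Cheng, Wu and Xian \cite{CWX} improved the stability constants and treated linear canonical transforms. We find the exact rate at which an estimate of this kind becomes possible, among all localized intensity measurements.

\subsection{Notation}

We write $|\cdot|$ for the maximum norm on $\R^d$ and $\T$ for the unit circle. The generator $\phi$ is continuous and exponentially decaying, and its translates by $\beta\Z^d$ form a Riesz sequence. We abbreviate $V=V_\beta^\infty(\phi)$ and call $c$ the defining sequence of $f$. The Gaussian is $\varphi(t)=e^{-t\cdot t/(2\sigma^2)}$. The short-time Fourier transform with window $\psi$ is
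$$
\mathcal V_\psi f(x,\omega)=\int f(t)\overline{\psi(t-x)}e^{-2\pi i\omega\cdot t}\,dt,
$$
and $\G=\mathcal V_\varphi$ is the Gabor transform.

A \emph{localized system} is a family $\Psi=(\psi_\nu)_\nu$ of functions with centres $x_\nu\in\R^d$ such that the number of centres in a unit cube is bounded and
$$
|\psi_\nu(t)|\le C(1+|t-x_\nu|)^{-s}\quad\text{for some } s>2d \text{ and all }\nu,t.
$$
Centres are counted with multiplicity. Samples of $\mathcal V_\psi f$ at points $(x_\nu,\omega_\nu)$ are an example, if $\psi$ has this decay and the $x_\nu$ are as above. The lower rate of $\Psi$ is
$$
D^-(\Psi)=\beta^d\liminf_{R\to\infty}\ \inf_{x\in\R^d}\frac{\#\{\nu:x_\nu\in x+[0,R)^d\}}{R^d}.
$$
The upper rate $D^+(\Psi)$ is defined with $\limsup$ and $\sup$, and we speak of the \emph{rate} if the two agree. The system is \emph{periodic} if for some $L\in\N$ the translations by $\beta L\Z^d$ permute the pairs $(\psi_\nu,x_\nu)$, up to unimodular factors. We set
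$$
\delta_\Psi(f,g)=\sup_\nu\big||\langle f,\psi_\nu\rangle|^2-|\langle g,\psi_\nu\rangle|^2\big|.
$$

\subsection{Main results}

A signal $f$ satisfies condition \textbf{(P)} if there are $r,\gamma>0$ such that
\[
\sup_{|t-p|\le r}|f(t)|\ge\gamma\quad\text{for every } p\in\R^d. \tag{\textbf{P}}
\]
For $d=1$ this is the hypothesis of \cite[Theorem 1.4]{GL}. We call $\Psi$ \emph{stable at} $f\in V$ if there is a constant $C$ such that for every $g\in V$ and every $p\in\R^d$ some $\tau\in\T$ satisfies
\[
|f(t)-\tau g(t)|\le C\,(1+|t-p|)\,\delta_\Psi(f,g),\qquad t\in\R^d. \tag{\textbf{S}}
\]
As in \cite[Theorem 1.2]{GL}, the error on a cube is then bounded by its diameter times the error in the data. No localized system is stable at a signal which violates \textbf{(P)} (Proposition \ref{prop:P}). We therefore call $\Psi$ \emph{fully stable} if it is stable at every $f\in V$ satisfying \textbf{(P)}.

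The first two theorems identify the critical rate.

\begin{theorem}\label{thmA}
Every fully stable localized system satisfies $D^-(\Psi)\ge3$.
\end{theorem}

\begin{theorem}\label{thmB}
For every $\eps>0$ there is a fully stable localized system of rate less than $3+\eps$. Its elements decay exponentially away from their centres, uniformly in $\nu$.
\end{theorem}

Theorem \ref{thmA} assumes neither structure nor genericity. It also gives the necessary density three for stable sampling of the spectrogram on arbitrary relatively separated sets in the time-frequency plane (Corollary \ref{cor:stft}). The next result explains where the familiar constants four and two belong.

\begin{theorem}\label{thmC}
\begin{enumerate}
\item A fully stable periodic system has rate at least $4$. For $d=1$ this value is attained.
\item Let $M,r,\gamma,\eps>0$. There is a periodic system of rate less than $2+\eps$ for which \textbf{(S)} holds, with one constant, whenever $\|f\|_\infty,\|g\|_\infty\le M$ and $f$ satisfies \textbf{(P)} with these values of $r$ and $\gamma$. If $D^-(\Psi)<2$, then \textbf{(S)} fails at every $f$, even for $g$ in an arbitrarily small neighbourhood of $f$.
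\end{enumerate}
\end{theorem}

Thus lattice sampling, with any finite number of windows and a lattice commensurable with $\beta\Z^d$, never reaches the critical rate.

The last theorem concerns the space and the measurements of \cite{GL}. It shows that, for uniqueness, complex signals need no higher rate than the real signals in \cite{Gro}.

\begin{theorem}\label{thmD}
Let $d=1$ and $V=V_\beta^\infty(\varphi)$.
\begin{enumerate}
\item Let $0<\alpha<\frac12$ and let $N\in\N$ satisfy $(1-\frac1N)^2>2\alpha$. Put $\omega_n=\sqrt2/\beta$ if $N^j\le|n|<N^{j+1}$ with $j\in\N$ odd, and $\omega_n=0$ otherwise. Then the samples $|\G f(\alpha\beta n,\omega_n)|$, $n\in\Z$, determine every $f\in V$ up to a global phase. Moreover, there is $\chi>0$ such that for every $f\ne0$, every $M>0$ and every compact interval $I$,
$$
\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)}\le C\sup_n\big||\G f(\alpha\beta n,\omega_n)|^2-|\G g(\alpha\beta n,\omega_n)|^2\big|^{\chi}
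$$
for all $g\in V$ with $\|g\|_\infty\le M$, where $C$ does not depend on $g$.
\item No family of spectrogram samples with upper rate less than $2$ determines every $f\in V$ up to a global phase.
\end{enumerate}
\end{theorem}

Several ingredients have finite-dimensional ancestors. The count behind Theorem \ref{thmA} is the one in Finkelstein's bound $3n-2$ \cite{Fin}; see also \cite{BCMN}. What has to be added is a single \emph{connected} signal annihilated by almost one measurement per degree of freedom. Theorem \ref{thmB} uses the three-term polarization identity \cite{ABFM} and a reference wave. For a reference which is known in advance, the constant three was found by Gao, Sun, Wang and Xu \cite{GSWX}. No reference is given in our problem. The new point is that one can be extracted linearly from $f$, with arbitrarily few degrees of freedom, so that it is large at most sampling points for \emph{every} connected $f$. We recover it by a quantitative form of Jaming's argument on two lines at an irrational angle \cite{Jam}; compare \cite{BH}. The use of different scales for different tasks in Theorem \ref{thmD} is in the spirit of \cite{Lan64}.

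We point out two limitations. The systems in Theorem \ref{thmB} are not samples of the Gabor transform, and for aperiodic Gabor samples in $V_\beta^\infty(\varphi)$ our results only place the critical rate for full stability in $[3,4]$. Also, Theorem \ref{thmB} uses \textbf{(P)} on the whole space, and its constants come from compactness arguments.

\subsection{Outline}

Section \ref{sec:prelim} reduces the problem to sequences and collects facts on Gaussian series. Section \ref{sec:nec} contains the necessary conditions and Section \ref{sec:constr} the constructions. Theorem \ref{thmD} is proved in Section \ref{sec:gabor}. Two proofs based on Jensen's formula are given in the Appendix.

\section{Preliminaries on shift-invariant spaces}\label{sec:prelim}

\subsection{General theory}

In the proofs of Theorems \ref{thmA}--\ref{thmC} we rescale so that $\beta=1$. The sequence $\langle\phi,\phi(\cdot-k)\rangle$ decays exponentially and its Fourier series has no real zeros. The reciprocal of this series is therefore analytic, and the dual generator $\tilde\phi$ decays exponentially. We have
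$$
f=\sum_kc_k\phi(\cdot-k),\qquad c_k=\langle f,\tilde\phi(\cdot-k)\rangle .
$$
Let $\cP(M,r,\gamma)$ be the set of sequences with $\|c\|_\infty\le M$ and $\max_{|k-k_0|\le r}|c_k|\ge\gamma$ for all $k_0\in\Z^d$. This set is shift-invariant and compact for pointwise convergence. By the decay of $\phi$ and $\tilde\phi$, a signal satisfies \textbf{(P)} if and only if its defining sequence lies in some $\cP(M,r,\gamma)$, and the parameters on either side control those on the other. We then say that $c$ satisfies \textbf{(P)}.

A localized system defines a matrix $A=(a_{\nu k})$ with $\langle f,\psi_\nu\rangle=(Ac)_\nu$ and
\begin{equation}\label{eq:loc}
|a_{\nu k}|\le C(1+|k-x_\nu|)^{-s},\qquad\text{hence}\qquad\sum_{|k-x_\nu|\ge\ell}|a_{\nu k}|\le C\ell^{d-s}.
\end{equation}
Conversely, such a matrix arises from the system $\psi_\nu=\sum_k\overline{a_{\nu k}}\tilde\phi(\cdot-k)$, and exponential decay is inherited. We write $c'$ for the defining sequence of $g$ and $\delta=\||Ac|^2-|Ac'|^2\|_\infty$. Exponentially decaying kernels preserve linear growth bounds, so \textbf{(S)} is equivalent to the following statement: for all $c'$ and $k_0$ there is $\tau\in\T$ with
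\begin{equation}\label{eq:S}
|c_k-\tau c_k'|\le C(1+|k-k_0|)\,\delta,\qquad k\in\Z^d .
\end{equation}
Taking $k_0=k$ gives
\begin{equation}\label{eq:mod}
\big||c_k|-|c_k'|\big|\le C\delta,\qquad k\in\Z^d.
\end{equation}

\begin{proposition}\label{prop:P}
If a localized system is stable at $f$, then $f$ satisfies \textbf{(P)}.
\end{proposition}
\begin{proof}
Otherwise there are $k_i\in\Z^d$ such that $c_{k_i+k}\to0$ for every $k$. Add $t>0$ to the entry $c_{k_i}$ to obtain $c'$. Then
$$
\delta\le2t\sup_\nu|a_{\nu k_i}||(Ac)_\nu|+Ct^2 .
$$
The supremum tends to zero by \eqref{eq:loc}: the first factor is small if $x_\nu$ is far from $k_i$, and the second is small otherwise. Now \eqref{eq:mod} gives $t\le Ct^2$, which is false for small $t$.
\end{proof}

\subsection{Gaussian generators}

Fix $\lambda>0$. For $b\in\ell^\infty(\Z)$ and $\vartheta,x\in\R$ define
$$
P_b(w)=\sum_nb_ne^{-\lambda n^2}w^n,\qquad
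E_b^\vartheta(x)=\sum_nb_ne^{-in\vartheta}e^{-\lambda(x-n)^2}=e^{-\lambda x^2}P_b(e^{2\lambda x-i\vartheta}),
$$
and put $E_b=E_b^0$. The function $P_b$ is holomorphic on $\C\setminus\{0\}$. On bounded sets of sequences, pointwise convergence of $b$ implies locally uniform convergence of $P_b$. A shift of $b$ translates $|E_b^\vartheta|$. If $d=1$ and $f\in V_\beta^\infty(\varphi)$ has defining sequence $c$, a Gaussian integral gives
\begin{equation}\label{eq:gabor}
|\G f(\beta x,\omega)|=\sigma\sqrt\pi\,e^{-\pi^2\sigma^2\omega^2}\,|E_c^{\pi\beta\omega}(x)|,\qquad\lambda=\frac{\beta^2}{4\sigma^2}.
\end{equation}
Let $\Omega=\{w:\frac12\le|w|\le2\}$.

\begin{lemma}\label{lem:annulus}
Let $\mathcal K$ be a bounded set of nonzero sequences which is compact for pointwise convergence. There is $\kappa>0$ such that for every $b\in\mathcal K$ we have $|P_b|\ge\kappa$ on some annulus $\{w:|\log|w|-t|\le\kappa\}\subset\Omega$.
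\end{lemma}
\begin{proof}
Each $P_b$ has finitely many zeros in $\Omega$. Hence a suitable $\kappa$ and a suitable annulus exist for all sequences in a neighbourhood of $b$. Finitely many such neighbourhoods cover $\mathcal K$.
\end{proof}

The next lemma says that a connected Gaussian series is small at only a few points of a fine grid.

\begin{lemma}\label{lem:small}
Let $M,r,\gamma,h>0$. For every sufficiently large $T$ there is $\kappa>0$ with the following property. If $b\in\cP(M,r,\gamma)$, then every closed interval of length $T$ contains at most $2T$ points $x\in h\Z$ with $|E_b(x)|<\kappa$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

We also need a uniform and weighted form of the sampling theorem of Gr\"ochenig, Romero and St\"ockler \cite{GRS}.

\begin{lemma}\label{lem:sampling}
Let $h,R>0$. There is a constant $C$ with the following property. Suppose that $\Gamma\subset\R$ is $h$-separated and has at least $R+2$ points in every closed interval of length $R$. Then for all $u\in\ell^\infty(\Z)$ and $p\in\R$,
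$$
\|u\|_\infty\le C\sup_{x\in\Gamma}|E_u(x)|,\qquad
\sup_n\frac{|u_n|}{1+|n-p|}\le C\sup_{x\in\Gamma}\frac{|E_u(x)|}{1+|x-p|}.
$$
\end{lemma}
\begin{proof}
See Appendix \ref{app:sampling}.
\end{proof}

\subsection{Two frequencies}

Let $\theta=\pi\sqrt2$. For bounded sequences $b,b'$ set
$$
\Delta^\vartheta(w)=P_b(e^{-i\vartheta}w)P_{\bar b}(e^{i\vartheta}w)-P_{b'}(e^{-i\vartheta}w)P_{\overline{b'}}(e^{i\vartheta}w).
$$
Since $2(n^2+m^2)=(n+m)^2+(n-m)^2$, there is a sequence $(e_l)_l$, depending on $\vartheta$ and bounded by $C(\|b\|_\infty^2+\|b'\|_\infty^2)$, such that
\begin{equation}\label{eq:tensor}
\begin{split}
\Delta^\vartheta(w)&=\sum_le_le^{-\lambda l^2/2}w^l,\\
|E_b^\vartheta(x)|^2-|E_{b'}^\vartheta(x)|^2&=e^{-2\lambda x^2}\Delta^\vartheta(e^{2\lambda x})=\sum_le_le^{-2\lambda(x-l/2)^2}.
\end{split}
\end{equation}
This is the halving of the step-size used in \cite{Gro,GL0,GL}.

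\begin{lemma}\label{lem:local}
Let $\mathcal K$ be as in Lemma \ref{lem:annulus}, let $b\in\mathcal K$ and $\|b'\|_\infty\le M$. Put $\eta=\sup_\Omega(|\Delta^0|+|\Delta^\theta|)$. Then there is $\tau\in\T$ such that
$$
|b_n-\tau b_n'|\le C\,2^{|n|}e^{\lambda n^2}\eta,\qquad n\in\Z,
$$
where $C$ depends only on $\mathcal K$, $M$ and $\lambda$.
\end{lemma}
\begin{proof}
We work on the annulus of Lemma \ref{lem:annulus}, which is invariant under rotation and conjugation. There the functions $U=P_{b'}/P_b$ and $U^*(w)=\overline{U(\bar w)}$ are holomorphic and bounded by a constant. Dividing $\Delta^0(w)$ and $\Delta^\theta(e^{-i\theta}w)$ by their first terms gives
$$
U(w)U^*(w)=1+O(\eta),\qquad U(e^{-2i\theta}w)U^*(w)=1+O(\eta).
$$
Multiply the first relation by $U(e^{-2i\theta}w)$, the second by $U(w)$, and subtract. This yields $U(e^{-2i\theta}w)-U(w)=O(\eta)$. By Cauchy's estimates, the Laurent coefficients $u_n$ of $U$ satisfy
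$$
|u_n|e^{nt}\,|e^{-2in\theta}-1|\le C\eta\,e^{-\kappa|n|}.
$$
As $\sqrt2$ is badly approximable, $|e^{-2in\theta}-1|\ge1/(C|n|)$ for $n\ne0$. Hence $U=u_0+O(\eta)$ on the circle $|w|=e^t$. At $w=e^t$ we have $|U|^2=UU^*=1+O(\eta)$, so $|u_0|=1+O(\eta)$. Choose $\tau$ with $\tau u_0=|u_0|$. Then $P_b-\tau P_{b'}=O(\eta)$ on this circle, and Cauchy's estimates give the claim.
\end{proof}

\begin{proposition}\label{prop:two}
Let $b\in\cP(M,r,\gamma)$ and $\|b'\|_\infty\le M$. Suppose that
$$
\big||E_b^\vartheta(\tfrac n2)|^2-|E_{b'}^\vartheta(\tfrac n2)|^2\big|\le\delta,\qquad n\in\Z,\ \vartheta\in\{0,\theta\}.
$$
Then for every $p\in\R$ there is $\tau\in\T$ with $|b_n-\tau b_n'|\le C(1+|n-p|)\delta$ for all $n$. The constant depends only on $M,r,\gamma,\lambda$.
\end{proposition}
\begin{proof}
By \eqref{eq:tensor}, the sampled differences are the convolution of $(e_l)_l$ with $(e^{-\lambda l^2/2})_l$. The Fourier series of the latter is a positive theta function, so Wiener's lemma gives $\sup_l|e_l|\le C\delta$, and hence $\eta\le C\delta$.

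Apply Lemma \ref{lem:local} with $\mathcal K=\cP(M,r,\gamma)$ to all shifts of $(b,b')$. We obtain $\tau_m\in\T$, $m\in\Z$, with $|b_n-\tau_mb_n'|\le C\delta$ for $|n-m|\le r+1$. Choosing $n$ with $|n-m|\le r$ and $|b_n|\ge\gamma$ shows that
$$
\gamma|\tau_m-\tau_{m+1}|\le|\overline{\tau_m}b_n-b_n'|+|\overline{\tau_{m+1}}b_n-b_n'|\le C\delta .
$$
The claim follows with $\tau=\tau_{\lfloor p\rfloor}$.
\end{proof}

\section{Necessary sampling rates}\label{sec:nec}

\subsection{Arbitrary localized systems}

For a set $\mathcal N$ of indices, $D^-(\mathcal N)$ denotes the lower rate of the corresponding subsystem. The first lemma shows that only the nonzero measurements contribute to stability.

\begin{lemma}\label{lem:two}
If $A$ is stable at $c$, then $\mathcal N=\{\nu:(Ac)_\nu\ne0\}$ satisfies $D^-(\mathcal N)\ge2$.
\end{lemma}
\begin{proof}
Suppose that $D^-(\mathcal N)<D<2$. By Proposition \ref{prop:P} there are $\gamma>0$ and $L\in\N$ such that $2(1-L^{-d})>D$ and every cube $Lm+[0,L)^d$, $m\in\Z^d$, contains a point $k$ with $|c_k|\ge\gamma$. Fix one such point in each cube and call it an anchor.

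There are cubes $Q$ of arbitrarily large side $R$ which contain at most $DR^d$ centres from $\mathcal N$. Consider the sequences $u$ which vanish at the anchors and are supported in the concentric cube of side $R-2\sqrt R$. They form a real vector space of dimension $(2(1-L^{-d})+o(1))R^d$. For large $R$ one of them satisfies $\|u\|_\infty=1$ and
$$
\re\big(\overline{(Ac)_\nu}\,(Au)_\nu\big)=0\quad\text{whenever }x_\nu\in Q,
$$
because at most $DR^d$ of these equations are nontrivial. If $x_\nu\notin Q$, then $|(Au)_\nu|\le CR^{(d-s)/2}$ by \eqref{eq:loc}. For $c'=c+tu$ with $0<t<1$ we obtain
$$
\delta\le Ct\,(R^{(d-s)/2}+t).
$$
Choose $k_0$ with $|u_{k_0}|=1$ and let $\tau$ be as in \eqref{eq:S}. At an anchor within distance $L$ of $k_0$, this estimate gives $\gamma|1-\tau|\le C\delta$. Therefore
$$
t=|c_{k_0}-c_{k_0}'|\le|c_{k_0}-\tau c_{k_0}'|+|1-\tau||c'_{k_0}|\le C\delta\le Ct\,(R^{(d-s)/2}+t),
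$$
with constants independent of $R$ and $t$. This is false for large $R$ and small $t$.
\end{proof}

Proposition \ref{prop:P} and Lemma \ref{lem:two} use \eqref{eq:S} only for $c'$ close to $c$. This proves the last assertion of Theorem \ref{thmC}(2).

We now look for a connected signal with many vanishing measurements. Counting dimensions is not enough: Section \ref{sec:ref} exhibits localized systems of arbitrarily small rate whose kernel contains no connected signal. The measurements have to be selected.

\begin{lemma}\label{lem:one}
Suppose that $\|u\|_\infty\le C_0\|Au\|_\infty$ for all $u\in\ell^\infty(\Z^d)$. Then for every $\eps>0$ there is $c\in\ell^\infty(\Z^d)$ which satisfies \textbf{(P)} and
$$
D^-(\{\nu:(Ac)_\nu=0\})\ge1-\eps .
$$
\end{lemma}
\begin{proof}
Fix $0<\eps'<\frac13$ with $(1-3\eps')^d>1-\eps$. Let $L$ be a large integer and $\ell=\lfloor\eps'L\rfloor$. For $m\in\Z^d$ put
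$$
K_m=Lm+\{1,\dots,L-3\ell\}^d,\qquad\mathcal N_m=\{\nu:\operatorname{dist}(x_\nu,K_m)\le\ell\}.
$$
The sets $\mathcal N_m$ are finite and pairwise disjoint.

\textbf{Step 1: Selecting rows.} Let $u$ be supported in $K_m$. For $\nu\notin\mathcal N_m$ we have $|(Au)_\nu|\le C\ell^{d-s}\|u\|_\infty$. If $L$ is large, it follows that
$$
\|u\|_\infty\le C_0\max_{\nu\in\mathcal N_m}|(Au)_\nu| .
$$
In particular, the $\mathcal N_m\times K_m$ submatrix of $A$ has full column rank. Choose $S_m\subset\mathcal N_m$ with $\#S_m=\#K_m$ so that the $S_m\times K_m$ minor has maximal modulus. By Cramer's rule, every row of the submatrix is a combination of the selected rows with coefficients of modulus at most one. Hence
\begin{equation}\label{eq:block}
\|u\|_\infty\le C_0L^d\max_{\nu\in S_m}|(Au)_\nu|.
\end{equation}

\textbf{Step 2: Interpolation.} Let $K=\bigcup_mK_m$ and $S=\bigcup_mS_m$, and regard the $S\times K$ submatrix as an operator from $\ell^\infty(K)$ to $\ell^\infty(S)$. By \eqref{eq:block}, its block diagonal part has an inverse of norm at most $C_0L^d$. By \eqref{eq:loc}, the remainder has norm at most $C\ell^{d-s}$. Since $s>2d$, the operator is invertible for large $L$.

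Pick $\nu_m\in S_m$ for each $m$. There is a bounded sequence $c$, supported in $K$, such that $(Ac)_{\nu_m}=1$ for all $m$ and $(Ac)_\nu=0$ for all other $\nu\in S$. The equations $(Ac)_{\nu_m}=1$ and \eqref{eq:loc} force $|c|$ to exceed a fixed level within a fixed distance of each $x_{\nu_m}$. Thus $c$ satisfies \textbf{(P)}. The vanishing measurements have lower rate at least $(1-3\eps')^d-L^{-d}$, which exceeds $1-\eps$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
The constant sequence $1$ satisfies \textbf{(P)}. Apply \eqref{eq:mod} with $c=1$ and $c'=1+tu$, divide by $t$, and let $t\to0$. This gives $\|\re u\|_\infty\le C\|Au\|_\infty$. The same holds for $iu$, so the hypothesis of Lemma \ref{lem:one} is met. Let $c$ be the sequence given by that lemma. The system is stable at $c$, so Lemma \ref{lem:two} applies. Lower rates are superadditive on disjoint sets of indices, and we conclude that $D^-(\Psi)\ge(1-\eps)+2$ for every $\eps>0$.
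\end{proof}

\subsection{Periodic systems}\label{sec:per}

We use the following theorem from \cite{HMW}; see also \cite{BCMN}. If the moduli of $m$ linear functionals determine every vector in $\C^n$ up to a global phase, then $m\ge4n-O(\log n)$.

Let $\Psi$ be fully stable and periodic, with period $L$ and rate $D$. The $qL\Z^d$-periodic sequences form a space of dimension $n=(qL)^d$, on which $\Psi$ provides at most $Dn$ distinct intensities. All nonzero elements of this space satisfy \textbf{(P)}, so these intensities determine every element up to a global phase. Letting $q\to\infty$ gives $D\ge4$. This is the lower bound in Theorem \ref{thmC}(1).

\subsection{Beyond shift-invariant spaces}

The proof of Theorem \ref{thmA} concerns only the matrix $A$. It therefore applies in the time-frequency plane. Let $M^\infty$ be the space of tempered distributions on $\R^d$ with bounded Gabor transform.

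\begin{corollary}\label{cor:stft}
Let $\psi$ be a Schwartz window, and let $X\subset\R^{2d}$ have boundedly many points in each unit cube. Assume that for every $f\in M^\infty$ such that $\G f$ satisfies \textbf{(P)} on $\R^{2d}$ there is a constant $C$ with the following property: for all $g\in M^\infty$ and $p\in\R^{2d}$, some $\tau\in\T$ satisfies
$$
|\G f(z)-\tau\G g(z)|\le C(1+|z-p|)\sup_X\big||\mathcal V_\psi f|^2-|\mathcal V_\psi g|^2\big|,\qquad z\in\R^{2d}.
$$
Then the lower Beurling density of $X$ is at least $3$.
\end{corollary}
\begin{proof}
Let $a>1$, and write $\pi(z)$ for the time-frequency shift by $z$. There is a Schwartz function $\varphi^\circ$ such that $(\pi(ak)\varphi^\circ)_{k\in\Z^{2d}}$ is biorthogonal to $(\pi(ak)\varphi)_{k\in\Z^{2d}}$. For $d=1$ it is a multiple of the canonical dual window of the Gaussian frame over $a^{-1}\Z^2$ \cite{Jan}, and in general one takes tensor products.

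Consider $f=\sum_kc_k\pi(ak)\varphi$ with $c$ bounded. The maps $c\mapsto\G f$ and $\G f\mapsto c$ have kernels which decay rapidly in $|z-ak|$. Hence \textbf{(P)} passes from $c$ to $\G f$, and the assumed estimate implies \eqref{eq:S}. The matrix $(\mathcal V_\psi(\pi(ak)\varphi)(z))_{z\in X,k}$ satisfies \eqref{eq:loc} in dimension $2d$, for every $s$, with centres $z/a$. By Theorem \ref{thmA}, the lower density of $X$ is at least $3a^{-2d}$. Now let $a\to1$.
\end{proof}

\section{Stable recovery near the critical rate}\label{sec:constr}

In this section $\lambda=1$. Fix $0<\alpha<1$ and $L\in\N$ with
\begin{equation}\label{eq:par}
\frac1\alpha-\frac2L>1 .
\end{equation}
We may take $\alpha$ arbitrarily close to $1$ and $L$ arbitrarily large. Points of $\Z^d$ are written as $(n,y)$ with $n\in\Z$ and $y\in\Z^{d-1}$. For $d=1$ the variable $y$ is absent.

\subsection{The reference sequences}\label{sec:ref}

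To each line $\Z\times\{y\}$ we attach a sequence $b^y$ with one entry for every $L$ sites. The entries are damped copies of entries of $c$. They are arranged so that entire cubes of every size are copied at regular intervals.

Enumerate the pairs $(j,v)$ with $j\in\N$, $v\in\Z^d$ and $|v|\le j$ by $i=1,2,\dots$, in order of nondecreasing $j$. Let $i_j$ be the last index belonging to $j$, and put $q_j=2^{i_j}$. If $i$ is the index of $(j,v)$ and $m\in\Z$, define
\begin{equation}\label{eq:ref}
b^y_n=e^{-|k-(Ln,y)|}\,c_k\qquad\text{for}\quad n=q_jm+2^{i-1},\quad k=(Lq_jm,y)+v .
\end{equation}
The exact power of two dividing $n$ is $2^{i-1}$, so these prescriptions do not conflict. Put $b_n^y=0$ for all remaining $n$. We call $j$ the level of the entry \eqref{eq:ref}.

\begin{lemma}\label{lem:ref}
Let $c\in\cP(M,r,\gamma)$ and $j\ge r+1$. Put $w_j=e^{-j-Lq_j}$. For all $m$ and $y$ there is $k\in\Z^d$ with $|c_k|\ge\gamma$ and the following property. For every $y'$ with $|y'-y|\le1$, the sequence $b^{y'}$ has an entry of level $j$ of the form
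$$
b_n^{y'}=w\,c_k,\qquad|n-q_jm|\le q_j,\quad w_j\le w\le1 .
$$
In particular, $b^y\in\cP(M,2q_j,w_j\gamma)$ for all $y$.
\end{lemma}
\begin{proof}
Choose $k$ with $|k-(Lq_jm,y)|\le r$ and $|c_k|\ge\gamma$. Then $v=k-(Lq_jm,y')$ satisfies $|v|\le j$. Use the entry \eqref{eq:ref} which belongs to $(j,v)$ and $m$.
\end{proof}

\subsection{The measurements}

Define the signal wave and the reference wave of the line $y$ by
$$
F_y(x)=E_{c(\cdot,y)}(x),\qquad\rho_y(x)=E_{b^y}(x/L).
$$
Our system consists of the following linear functionals of $c$, for all $y\in\Z^{d-1}$:
\begin{align}
&F_y(x)+\zeta\rho_y(x),&&x\in\alpha\Z,\ \zeta^3=1,&&\text{with centre }(x,y),\label{eq:I}\\
&E^\vartheta_{b^y}(\tfrac n2),&&n\in\Z,\ \vartheta\in\{0,\theta\},&&\text{with centre }(\tfrac{Ln}2,y).\label{eq:II}
\end{align}
Its rate is $3/\alpha+4/L$, which can be made smaller than $3+\eps$. The coefficient of $c_k$ in $E^\vartheta_{b^y}(x/L)$ has modulus at most
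$$
\sum_ne^{-|k-(Ln,y)|}e^{-(x/L-n)^2}\le C_L\,e^{-|k-(x,y)|}.
$$
The system is therefore localized, with exponential decay.

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $c$ satisfy \textbf{(P)}, let $c'$ be bounded, and fix $k_0=(n_0,y_0)$. Objects formed from $c'$ carry a prime. Constants may depend on $c$, but not on $c'$, $k_0$ or $y$. We use the identities
\begin{equation}\label{eq:pol}
\frac13\sum_{\zeta^3=1}|F+\zeta\rho|^2=|F|^2+|\rho|^2,\qquad
\frac13\sum_{\zeta^3=1}\zeta\,|F+\zeta\rho|^2=F\bar\rho .
\end{equation}

\textbf{Step 1: A bound on $c'$.} The first identity gives $|F_y'|^2\le C(1+\delta)$ on $\alpha\Z$. By Lemma \ref{lem:sampling}, $\|c'\|_\infty^2\le C(1+\delta)$. For $\delta\ge1$ this already proves \eqref{eq:S}. We may thus assume that $c\in\cP(M,r,\gamma)$ and $\|c'\|_\infty\le M$, where $M$ does not depend on $c'$. Fix an integer $j\ge r+1$.

\textbf{Step 2: Recovering the reference waves.} By Lemma \ref{lem:ref}, we may apply Proposition \ref{prop:two} to the measurements \eqref{eq:II}, with $p=n_0/L$. For every $y$ we obtain $\tau_y\in\T$ such that
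\begin{equation}\label{eq:bref}
|b_n^y-\tau_y(b')_n^y|\le C(1+|Ln-n_0|)\,\delta,\qquad n\in\Z.
\end{equation}
Summing against the Gaussians gives
\begin{equation}\label{eq:rho}
|\rho_y(x)-\tau_y\rho_y'(x)|\le C(1+|x-n_0|)\,\delta,\qquad x\in\R .
\end{equation}

\textbf{Step 3: The reference waves are rarely small.} Apply Lemma \ref{lem:small} to the class $\cP(M,2q_j,w_j\gamma)$, with $h=\alpha/L$ and a large $T$. With the resulting $\kappa$ set
$$
\Gamma_y=\{x\in\alpha\Z:|\rho_y(x)|\ge\kappa\}.
$$
Every closed interval of length $R=LT$ contains at least $R/\alpha-1-2R/L$ points of $\Gamma_y$. By \eqref{eq:par}, this is at least $R+2$ if $T$ is large. Hence Lemma \ref{lem:sampling} applies to all the sets $\Gamma_y$ with one constant.

\textbf{Step 4: Recovering each line.} We have
$$
(F_y-\tau_yF_y')\,\overline{\rho_y}=\big(F_y\overline{\rho_y}-F_y'\overline{\rho_y'}\big)+\tau_yF_y'\,\overline{(\tau_y\rho_y'-\rho_y)} .
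$$
On $\alpha\Z$ the first term on the right has modulus at most $\delta$, by \eqref{eq:pol}. The second is controlled by \eqref{eq:rho}. Therefore
\begin{equation}\label{eq:F}
|F_y(x)-\tau_yF_y'(x)|\le C(1+|x-n_0|)\,\delta,\qquad x\in\Gamma_y .
\end{equation}
The weighted estimate of Lemma \ref{lem:sampling} yields
\begin{equation}\label{eq:line}
|c_{(n,y)}-\tau_yc'_{(n,y)}|\le C(1+|n-n_0|)\,\delta,\qquad n\in\Z .
\end{equation}

\textbf{Step 5: Synchronizing the lines.} Let $|y-y'|\le1$. Choose $m$ with $|Lq_jm-n_0|\le Lq_j$, and let $k$ be given by Lemma \ref{lem:ref}. The entry $c_k$ occurs in both $b^y$ and $b^{y'}$, with weight at least $w_j$, at indices $n$ with $|Ln-n_0|\le2Lq_j$. By \eqref{eq:bref},
$$
|c_k-\tau_yc_k'|+|c_k-\tau_{y'}c_k'|\le C\delta .
$$
Since $|c_k|\ge\gamma$, it follows that $|\tau_y-\tau_{y'}|\le C\delta$. Consequently $|\tau_y-\tau_{y_0}|\le C|y-y_0|\delta$ for all $y$. Together with \eqref{eq:line}, this proves \eqref{eq:S} with $\tau=\tau_{y_0}$.
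\end{proof}

\begin{remark}
The system can be made injective on all of $V$, up to a global phase, without changing its rate. Enumerate the functionals $c_k$, $c_k+c_l$ and $c_k+ic_l$. Give the $m$-th of them the centre $(2^m,0,\dots,0)$, multiply it by a positive number small enough to preserve exponential localization, and add it to the system. For general localized systems, uniqueness alone therefore imposes no positive rate. It does so for a prescribed type of measurement, as in Theorem \ref{thmD}.
\end{remark}

\subsection{Periodic constructions}

\begin{proof}[Proof of Theorem \ref{thmC}]
The lower bounds were proved in Section \ref{sec:nec}.

(1) For $d=1$, the functionals $E_c^\vartheta(\frac n2)$ with $n\in\Z$ and $\vartheta\in\{0,\theta\}$ form a periodic system of rate $4$. Lemma \ref{lem:sampling} bounds $c'$ as in Step 1 above, and Proposition \ref{prop:two} then gives full stability.

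(2) After renaming the parameters, we have $c\in\cP(M,r,\gamma)$ and $\|c'\|_\infty\le M$. Fix an integer $j\ge r+1$ and keep only the entries of level $j$ in \eqref{eq:ref}. Take $\alpha$ rational and replace \eqref{eq:I} by
$$
F_y(x)+\zeta\Lambda\rho_y(x),\qquad x\in\alpha\Z,\ \zeta\in\{1,i\},
$$
where $\Lambda>0$ is chosen below. Together with \eqref{eq:II}, this is a periodic system of rate $2/\alpha+4/L$. Steps 2, 3 and 5 are unchanged, and their constants, including $\kappa$, are uniform over the class and independent of $\Lambda$. It remains to prove \eqref{eq:F}.

Let $x\in\Gamma_y$ and write $F=F_y(x)$, $\tilde F=\tau_yF_y'(x)$ and $\rho=\rho_y(x)$. By \eqref{eq:rho}, the quantity
$$
|F+\zeta\Lambda\rho|^2-|\tilde F+\zeta\Lambda\rho|^2=|F|^2-|\tilde F|^2+2\Lambda\re\big((F-\tilde F)\overline{\zeta\rho}\big)
$$
has modulus at most $C_\Lambda(1+|x-n_0|)\delta$. For one of the two values of $\zeta$, the last term has modulus at least $\Lambda\kappa|F-\tilde F|$. Moreover, $||F|^2-|\tilde F|^2|\le C_1M|F-\tilde F|$ with an absolute constant $C_1$. The choice $\Lambda=(C_1M+1)/\kappa$ gives \eqref{eq:F}.
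\end{proof}

\section{Gabor phase retrieval at twice the Nyquist rate}\label{sec:gabor}

We now take $d=1$, $\phi=\varphi$ and $\lambda=\beta^2/(4\sigma^2)$. By \eqref{eq:gabor}, the frequencies $0$ and $\sqrt2/\beta$ correspond to $\vartheta=0$ and $\vartheta=\theta$. Proposition \ref{prop:two} samples each of them at rate two. We show that it is enough to sample them in turn.

\begin{proof}[Proof of Theorem \ref{thmD}(1)]
Let $c\ne0$ and $c'$ be the defining sequences of $f$ and $g$, and let $\delta$ be the largest difference of the squared samples. Constants may depend on $f$ and $M$. For large $j$ put
$$
T_j=\{n\in\Z:N^j\le|n|<N^{j+1}\},\qquad\xi=\alpha N^{j+1},
$$
and let $\vartheta\in\{0,\theta\}$ correspond to the frequency used on $T_j$. The entire function $\Phi(z)=\Delta^\vartheta(e^{2\lambda z})$, formed with $c$ and $c'$, has period $\pi i/\lambda$. By \eqref{eq:gabor} and \eqref{eq:tensor},
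\begin{equation}\label{eq:Phi}
|\Phi(z)|\le Ce^{2\lambda(\re z)^2}\quad(z\in\C),\qquad|\Phi(\alpha n)|\le C\delta e^{2\lambda\xi^2}\quad(n\in T_j).
\end{equation}

\textbf{Step 1: A product vanishing on the block.} Let
$$
\Pi(z)=\prod_{n\in T_j,\,n>0}\big(1-e^{2\lambda(z-\alpha n)}\big)\big(1-e^{-2\lambda(z+\alpha n)}\big).
$$
This function is even and has period $\pi i/\lambda$. Modulo the period, its zeros are the points of $\alpha T_j$, and they are simple. We have $|\Pi(z)|\le C$ for $|\re z|\le\xi/N$, uniformly in $j$.

For lower bounds we use $|1-e^z|\ge e^{\max(\re z,0)}(1-e^{-|\re z|})$ and $\prod_{m\ge1}(1-e^{-2\lambda\alpha m})>0$. They give $|\Pi'(\alpha n)|\ge1/C$ for $n\in T_j$. On the lines $|\re z|=\xi$ they give
$$
\log|\Pi(z)|+C\ge2\lambda\alpha\sum_{m=1}^{N^{j+1}-N^j}m\ge\frac\lambda\alpha\Big(1-\frac1N\Big)^2\xi^2=(2\lambda+\mu)\,\xi^2,
$$
where $\mu>0$ by the choice of $N$.

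\textbf{Step 2: Extrapolation to the origin.} Let $e^{2\lambda z}\in\Omega$. Integrate the periodic function
$$
\zeta\mapsto\frac{\Phi(\zeta)}{\Pi(\zeta)}\coth\big(\lambda(\zeta-z)\big)
$$
around one period of the strip $|\re\zeta|\le\xi$. The horizontal sides cancel. The residue at $z$ is $\Phi(z)/(\lambda\Pi(z))$. For large $j$, the last factor is bounded on $\alpha T_j$ and on the vertical sides. From \eqref{eq:Phi} and Step 1 we obtain
$$
\sup_\Omega|\Delta^\vartheta|\le C\big(\delta e^{3\lambda\xi^2}+e^{-\mu\xi^2}\big).
$$
For each $\vartheta$, the admissible values of $\xi$ form a geometric progression with ratio $N^2$. If $\delta=0$, let $\xi\to\infty$. If $\delta>0$ is small, take the largest admissible $\xi$ with $e^{3\lambda\xi^2}\le\delta^{-1/2}$, so that $6\lambda N^4\xi^2\ge\log(1/\delta)$. In both cases
$$
\eta=\sup_\Omega(|\Delta^0|+|\Delta^\theta|)\le C\delta^\chi,\qquad\chi=\min\Big\{\frac12,\frac{\mu}{6\lambda N^4}\Big\}.
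$$
For the remaining values of $\delta$ this holds because $\eta$ is bounded.

\textbf{Step 3: Conclusion.} Lemma \ref{lem:local} with $\mathcal K=\{c\}$ gives $\tau\in\T$ such that
$$
|f(t)-\tau g(t)|\le C\eta\sum_n2^{|n|}e^{\lambda n^2}e^{-2\lambda(t/\beta-n)^2}.
$$
The series is bounded on compact intervals, which proves the estimate. If $\delta=0$, then $f=\tau g$. The case $f=0$ of the uniqueness statement follows by exchanging $f$ and $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}(2)]
We show that the complement property of \cite{BCE} fails. Order the sampling points $(\beta x_\nu,\omega_\nu)$ by their first coordinate and distribute them alternately into two sets. Each set has upper rate less than some $q<1$. For either set put $w_\nu=e^{2\lambda x_\nu-\pi i\beta\omega_\nu}$ and
$$
P(w)=\prod_{x_\nu\ge0}\Big(1-\frac w{w_\nu}\Big)\prod_{x_\nu<0}\Big(1-\frac{w_\nu}w\Big).
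$$
For $|w|=e^{2\lambda x}$ we have
$$
\log|P(w)|\le C+2\lambda\sum_{x_\nu\text{ between }0\text{ and }x}|x-x_\nu|\le C+q\lambda x^2 .
$$
Cauchy's estimate on $|w|=e^{2\lambda n}$ shows that $P=P_b$ with $|b_n|\le Ce^{-(1-q)\lambda n^2}$.

By \eqref{eq:gabor} we obtain nonzero $u,v\in V$ such that $\G u\cdot\G v$ vanishes at every sampling point. The signals $u+v$ and $u-v$ then have the same samples. If they agree up to a global phase, then $u$ and $v$ are proportional. In that case $\G u$ vanishes at every sampling point, and $u$ cannot be distinguished from $0$.
\end{proof}

\section{Appendix}

For a bounded sequence $b\ne0$ let
$$
J_b(x)=\frac1{2\pi}\int_0^{2\pi}\log|P_b(e^{2\lambda x-i\vartheta})|\,d\vartheta=\lambda x^2+\frac1{2\pi}\int_0^{2\pi}\log|E_b^\vartheta(x)|\,d\vartheta .
$$
By Jensen's formula, $J_b$ is convex and piecewise linear. Its slope increases at $x$ by $2\lambda$ times the number of zeros of $P_b$ on the circle $|w|=e^{2\lambda x}$. In particular, it increases by at least $2\lambda$ at each real zero of $E_b$. Furthermore,
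\begin{equation}\label{eq:jensen}
J_b(x)\le\lambda x^2+\log(C\|b\|_\infty).
\end{equation}

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}

\begin{proof}
Let $b\in\cP=\cP(M,r,\gamma)$. Apply Lemma \ref{lem:annulus} to the shifts of $b$. For each $n\in\Z$ we find $t_n$ with $|t_n-n|\le C$ and $|E_b^\vartheta(t_n)|\ge1/C$ for all $\vartheta$. Thus $J_b(t_n)\ge\lambda t_n^2-C$. By convexity,
$$
J_b(t_n)-J_b(t_n-1)\le J_b'(t_n)\le J_b(t_n+1)-J_b(t_n),
$$
and \eqref{eq:jensen} gives $J_b'(t_n)=2\lambda n+O(1)$. Consequently $E_b$ has at most $T+C$ zeros in any interval of length $T$, with $C$ uniform over $\cP$. Fix $T\ge C$.

Suppose that no suitable $\kappa$ exists. After integer shifts we obtain $b^{(i)}\in\cP$ and intervals of length $T$ in $[0,T+1]$, each containing more than $2T$ points which are $h$-separated and satisfy $|E_{b^{(i)}}|<1/i$. Along a subsequence, the sequences, the intervals and $\lfloor2T\rfloor+1$ of these points converge. The limit $b$ lies in $\cP$, and $E_b$ has more than $2T$ distinct zeros in an interval of length $T$. This is a contradiction.
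\end{proof}

\subsection{Proof of Lemma \ref{lem:sampling}}\label{app:sampling}

\begin{proof}
Suppose that the first estimate fails. After integer shifts there are admissible sets $\Gamma_i$ and sequences $u^{(i)}$ with
$$
\|u^{(i)}\|_\infty=1,\qquad|u^{(i)}_0|\ge\tfrac12,\qquad\sup_{\Gamma_i}|E_{u^{(i)}}|\to0 .
$$
A subsequence converges pointwise to a bounded $u\ne0$. Since the sets $\Gamma_i$ are $h$-separated, $E_u$ has at least $R+2$ distinct zeros in every closed interval of length $R$, and hence at least $R+1$ in every half-open one. For $x>0$ the slope of $J_u$ is therefore at least $2\lambda(1+\frac1R)x-C$. This contradicts \eqref{eq:jensen}.

For the second estimate let $W(x)=(1+\eps|x-p|)^{-1}$. Then $|W(x)-W(n)|\le\eps|x-n|W(n)$, so that
$$
|E_{Wu}(x)-W(x)E_u(x)|\le C\eps\|Wu\|_\infty .
$$
Apply the first estimate to $Wu$ and choose $\eps$ so small, independently of $\Gamma$ and $p$, that the error can be absorbed. We obtain $\|Wu\|_\infty\le C\sup_\Gamma W|E_u|$. As $W(x)$ is comparable to $(1+|x-p|)^{-1}$, the claim follows.
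\end{proof}

\end{document}
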